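# Recognition of relatively pseudomonotone mappings over product sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konnov asked for rules to verify that a mapping on a product of convex sets becomes pseudomonotone after its blocks are weighted. We show that the reciprocals of the suitable weights always form a convex cone, although the weights themselves need not. For continuous mappings on open convex products in Banach spaces, we obtain a necessary and sufficient rule that contains no weights. For affine mappings, the rule is a semidefinite program on the open orthant, but recognition on a cube is coNP-hard. If the weights have a given tolerance and the cube may shrink by a factor $C$, affine recognition takes randomized polynomial time for $C>\sqrt{\pi/2}$ and remains coNP-hard for $1\le C<\sqrt{\pi/2}$.

*Keywords:* Variational inequalities; Product sets; Relative pseudomonotonicity; Hidden convexity; Computational complexity

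## 1. Introduction

Many equilibrium models for games and networks lead to variational inequalities (VIs) over Cartesian products. Multiplying each block of the cost mapping by a positive number does not change the solutions of such a VI, but it may create monotonicity. This idea goes back to Rosen [19]. Konnov [13] introduced relatively pseudomonotone mappings, whose definition involves two weight vectors, and carried existence and convergence results over to them; for extensions, see e.g. [2,4]. Suitable weights make the dual VI solvable, which is also the hypothesis of the polynomial method in [3].

Konnov observed that affine $M$-mappings possess such weights, and asked for rules to verify relative (pseudo) monotonicity in general [13, Section 4]. For monotonicity, the defining inequalities are linear in the weights. Pseudomonotonicity, however, is defined by an implication and is not preserved by addition. The known criteria for differentiable [10], locally Lipschitz [14] and affine [11] mappings examine one given weight vector, and the set to be searched can be nonconvex.

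Our aim is to answer Konnov's question. We prove that one weight vector suffices for hemicontinuous mappings, and that the *reciprocal* weights form a convex cone for every mapping (Theorem 1). For continuous mappings on open products, we describe this cone by linear inequalities and eliminate the weights (Theorem 2). For affine mappings, and for smooth ones with regular zeros, the inequalities are read off from the derivative (Theorem 3).

We then determine how far the rule can be applied efficiently to affine mappings. On the open orthant it is a small semidefinite program (Theorem 4). On cubes, given a tolerance for the weights, the threshold between coNP-hardness and randomized polynomial time is a loss of exactly $\sqrt{\pi/2}$ in the size of the cube (Theorem 5).

Below, $\mathbb R^m_>$ is the set of vectors with positive components, and $e=(1,\dots,1)$. The positive and negative parts of a vector $p$ are $p^+,p^-\ge0$. We write $\langle f,x\rangle$ for the duality pairing, and $Q\succeq0$ if the symmetric matrix $Q$ is positive semidefinite. We set $\gamma=\sqrt{2/\pi}$.

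## 2. Basic definitions

Let $M=\{1,\dots,m\}$. For $s\in M$, let $K_s$ be a nonempty convex subset of a real Banach space $X_s$, and put
$$X=\prod_{s\in M}X_s,\qquad K=\prod_{s\in M}K_s.$$
A mapping $G=(G_s\mid s\in M)$ with $G_s:K\to X_s^*$ defines the following VI: Find $x^*\in K$ such that
$$\langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in K.\tag{1}$$
Vectors $\alpha\in\mathbb R^m$ act blockwise, so that $\alpha x=(\alpha_sx_s\mid s\in M)$ and $G^{(\alpha)}=(\alpha_sG_s\mid s\in M)$.

**Definition 1** (Konnov [13]). The mapping $G$ is *relatively pseudomonotone* on $K$ if there are $\alpha,\beta\in\mathbb R^m_>$ such that, for all $x,y\in K$,
$$\langle G^{(\beta)}(y),x-y\rangle\ge0\ \Longrightarrow\ \langle G^{(\alpha)}(x),x-y\rangle\ge0.\tag{2}$$
It is *pseudomonotone* if this holds with $\alpha=\beta=e$.

**Definition 2.** The set of *reciprocal weights* is
$$R(G,K)=\{\lambda\in\mathbb R^m_>\mid G^{(1/\lambda)}\text{ is pseudomonotone on }K\},$$
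where $1/\lambda=(1/\lambda_1,\dots,1/\lambda_m)$.

For $w\in X$, we put
$$h_w(x)=\langle G(x),w\rangle,\qquad S_w=\{x\in K\mid h_w(x)\ge0\}.$$

**Definition 3.** The mapping $G$ is *hemicontinuous* if every function $h_w$ is continuous on every segment in $K$.

## 3. Convexity results

We first show that the second weight vector adds no generality.

**Lemma 1.** *Let $G$ be hemicontinuous and satisfy (2). Then $G^{(\alpha)}$ is pseudomonotone. Hence a hemicontinuous mapping $G$ is relatively pseudomonotone if and only if $R(G,K)\ne\emptyset$.*

**Proof.** Fix $x,y\in K$ and set $c_s=\langle G_s(y),x_s-y_s\rangle$. It suffices to show that $\sum_s\alpha_sc_s$ and $\sum_s\beta_sc_s$ have the same sign. This is clear unless $c$ has both positive and negative components, so suppose that it does.

For $u\in[0,1]^m$ and $t\in(0,1]$, the point $y^t=y+tu(x-y)$ lies in $K$. Apply (2) to the pair $y^t,y$, apply its contrapositive to the reversed pair, and let $t\downarrow0$. This gives
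$$\sum_s\beta_su_sc_s\ge0\Rightarrow\sum_s\alpha_su_sc_s\ge0,\qquad
\sum_s\alpha_su_sc_s>0\Rightarrow\sum_s\beta_su_sc_s\ge0.$$
Thus the two sums never have strictly opposite signs.

Let $c_s>0>c_r$. If $\alpha_r/\alpha_s\ne\beta_r/\beta_s$, choose $u$ supported on $\{r,s\}$ with $u_sc_s/(u_r|c_r|)$ strictly between these numbers. The sums then have opposite signs, a contradiction. Therefore $\alpha_s/\beta_s$ is constant on the support of $c$, and the assertion follows. □

In the next reformulation, the weights no longer appear in the premise.

**Lemma 2.** *A vector $\lambda\in\mathbb R^m_>$ belongs to $R(G,K)$ if and only if, for every $w\in X$,*
$$y\in S_w,\quad t>0,\quad y+t\lambda w\in K\ \Longrightarrow\ y+t\lambda w\in S_w.\tag{3}$$

**Proof.** Every difference $x-y$ can be written as $t\lambda w$ with $t>0$. Then $\langle G^{(1/\lambda)}(z),x-y\rangle=t\,h_w(z)$ for all $z\in K$. Take $z=y$ and $z=x$. □

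**Theorem 1.** *For every mapping $G:K\to X^*$, the set $R(G,K)$ is a (possibly empty) convex cone.*

**Proof.** Invariance under positive scaling is clear. Let $\lambda,\mu\in R(G,K)$, $y\in S_w$, $t>0$ and $x=y+t(\lambda+\mu)w\in K$. The point $z=y+t\lambda w$ has the blocks
$$z_s=\frac{\mu_s}{\lambda_s+\mu_s}\,y_s+\frac{\lambda_s}{\lambda_s+\mu_s}\,x_s\in K_s.$$
Since $K$ is a product, $z\in K$. Now (3) for $\lambda$ gives $z\in S_w$, and (3) for $\mu$ gives $x=z+t\mu w\in S_w$. Hence $\lambda+\mu\in R(G,K)$. □

In other words, the suitable weights are closed under componentwise harmonic means. Example 1 below shows that they are not closed under arithmetic means. One consequence is that weights cannot help in symmetric games.

**Corollary 1.** *Let all pairs $(X_s,K_s)$ coincide, and let $G$ be hemicontinuous and commute with a transitive group of permutations of the blocks. If $G$ is relatively pseudomonotone, then it is pseudomonotone.*

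**Proof.** The cone $R(G,K)$ is nonempty by Lemma 1 and is invariant under the group. The sum of an orbit is a positive multiple of $e$, and it lies in $R(G,K)$ by Theorem 1. □

## 4. Verification rules

From now on, the sets $K_s$ are open. For $y\in S\subseteq X$, let $T(S,y)$ be the Clarke tangent cone. It consists of those $v$ such that, whenever $y^k\to y$ in $S$ and $t_k\downarrow0$, there are $v^k\to v$ with $y^k+t_kv^k\in S$. This cone is closed and convex [9, Section 2.4].

We need a case of the classical flow invariance theorem; cf. [7].

**Lemma 3.** *Let $S$ be relatively closed in $K$, and let $v\in X$. The following are equivalent:*

(a) *$y+tv\in S$ whenever $y\in S$, $t>0$ and $y+tv\in K$;*

(b) *$v\in T(S,y)$ for all $y\in S$;*

(c) *$\liminf_{t\downarrow0}\operatorname{dist}(y+tv,S)/t=0$ for all $y\in S$.*

**Proof.** Since $K$ is open, (a) implies (b). Clearly, (b) implies (c).

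Assume (c), and let $y\in S$, $\bar t>0$ and $y+\bar tv\in K$. Take $\eta>0$ so small that the closed $\eta\bar t$-neighbourhood of $[y,y+\bar tv]$ lies in $K$. Order $[0,\bar t]\times S$ by
$$(t,z)\preceq(t',z')\iff\|z'-z-(t'-t)v\|\le\eta(t'-t).$$
On a chain above $(0,y)$, the point $z$ is a Lipschitz function of $t$ and stays in that neighbourhood. By completeness, the chain has an upper bound. Zorn's Lemma gives a maximal element above $(0,y)$, and (c) forces its first component to be $\bar t$. Thus $\operatorname{dist}(y+\bar tv,S)\le\eta\bar t$. Letting $\eta\downarrow0$ proves (a). □

**Definition 4.** A vector $p\in\mathbb R^m$ is a *test vector* of $G$ if
$$p_s=\langle\nu_s,w_s\rangle,\quad s\in M,$$
for some $w\in X$, some $y\in S_w$, and some $\nu\in X^*$ that is nonnegative on $T(S_w,y)$.

We can now state the general rule.

**Theorem 2.** *Let $K$ be open and $G$ continuous.*

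(i) *A vector $\lambda\in\mathbb R^m_>$ belongs to $R(G,K)$ if and only if $\langle p,\lambda\rangle\ge0$ for every test vector $p$.*

(ii) *Let $\kappa\ge1$. There is $\alpha\in\mathbb R^m_>$ with $\max_s\alpha_s\le\kappa\min_s\alpha_s$ and $G^{(\alpha)}$ pseudomonotone if and only if*
$$\|p^-\|_1\le\kappa\|p^+\|_1\quad\text{for every sum }p\text{ of }m\text{ test vectors}.\tag{4}$$

*In particular, $G$ is relatively pseudomonotone if and only if (4) holds for some finite $\kappa$.*

**Proof.** By Lemmas 2 and 3, $\lambda\in R(G,K)$ means that $\lambda w\in T(S_w,y)$ for all $w$ and all $y\in S_w$. By the separation theorem, this is equivalent to $\langle\nu,\lambda w\rangle\ge0$ for all $\nu$ as in Definition 4. This proves (i).

The set of test vectors contains $0$ and is invariant under positive scaling. By Carathéodory's Theorem, the sums of $m$ test vectors form its convex conic hull $D$. By (i), the required $\alpha$ exists exactly when the dual cone $D^*$ meets the compact cube $[1,\kappa]^m$. These sets are disjoint exactly when some $p\in D^{**}=\overline D$ satisfies
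$$0>\max_{\lambda\in[1,\kappa]^m}\langle p,\lambda\rangle=\kappa\|p^+\|_1-\|p^-\|_1.$$
As the inequality is strict, such a $p$ can be chosen in $D$. This proves (ii). The last assertion follows from Lemma 1. □

Thus, for each $\kappa$, the absence of weights is witnessed by the local behaviour of $G$ at $m$ points, whatever the dimension of $X$. For smooth mappings, the tangent cones can be dispensed with. We call a zero $y$ of $G$ *regular* if $\nabla h_w(y)\ne0$ for all $w\ne0$. In finite dimensions this means that $G'(y)$ is nonsingular.

**Theorem 3.** *Let $K$ be open. Suppose that $G$ is continuous and affine, or that it is continuously differentiable and all its zeros are regular. Then Theorem 2 remains true with the test vectors replaced by*
$$p_s=\langle\nabla_sh_w(y),w_s\rangle,\quad s\in M,\qquad\text{where }y\in K,\ \langle G(y),w\rangle=0.\tag{5}$$

**Proof.** Only (i) needs a new argument. If $\lambda\in R(G,K)$ and $h_w(y)=0$, then (3) gives $\langle\nabla h_w(y),\lambda w\rangle\ge0$, which is the required inequality.

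Conversely, assume all these inequalities. We check condition (c) of Lemma 3 for $S=S_w$ and $v=\lambda w$. We may suppose that $w\ne0$ and $h_w(y)=0$.

If $G$ is affine, then $h_w(y+tv)=t\langle\nabla h_w(y),v\rangle\ge0$.

If $\nabla h_w(y)\neq0$, choose $u$ with $\langle\nabla h_w(y),u\rangle>0$. For each $\eta>0$, we have $y+t(v+\eta u)\in S_w$ for small $t>0$, so (c) holds.

In the remaining case, $G(y)\ne0$. Choose $u$ with $h_u(y)\ne0$, and for small $t\ge0$ set
$$\varphi(t)=h_w(y+tv),\qquad w^t=w-\frac{\varphi(t)}{h_u(y+tv)}\,u.$$
Then $\langle G(y+tv),w^t\rangle=0$. Hence, for some constant $L$,
$$0\le\langle G'(y+tv)(\lambda w^t),w^t\rangle\le\varphi'(t)+L|\varphi(t)|.$$
It follows that $\exp(-Lt)\varphi(t)$ is nondecreasing on every interval where $\varphi<0$. Since $\varphi(0)=0$, we get $\varphi(t)\ge0$ for small $t\ge0$, and (c) holds again. □

**Remark 1.** In finite dimensions, let $\Lambda$ be the matrix of $w\mapsto\lambda w$. The rule then requires $G'(y)\Lambda+\Lambda G'(y)^T$ to be positive semidefinite on $G(y)^\perp$. Requiring this on the whole space characterizes monotonicity of $G^{(1/\lambda)}$. For fixed $\lambda$, the rule is the first-order condition of Crouzeix and Ferland [10]. Inverting an unknown metric to linearize such a matrix condition is a known device in control theory; the closest instance is the work of Manchester and Slotine [15] on limit cycles. Theorems 1 and 2 require neither derivatives nor conditions on zeros.

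**Example 1.** Let $m=3$, $X_s=\mathbb R$, $K=(-r,r)^3$ and $G(x)=Ax+b$, where
$$A=\begin{pmatrix}0&1&2\\1&0&-6\\0&0&0\end{pmatrix},\qquad b=\begin{pmatrix}3\\-1\\-2\end{pmatrix}.$$
The plane $b^\perp$ consists of the vectors $w=(u-v,u+v,u-2v)$. At $y=0$, formula (5) gives
$$\langle p,\lambda\rangle=(\lambda_1+\lambda_2-4\lambda_3)u^2+(16\lambda_3-\lambda_1-\lambda_2)v^2.$$
Hence $4\lambda_3\le\lambda_1+\lambda_2\le16\lambda_3$ is necessary for $\lambda\in R(G,K)$. By continuity, strict inequalities are sufficient once $r$ is small enough.

For small $r$, the weights $(1,4,4)$ and $(4,1,4)$ therefore make $G$ pseudomonotone, but their sum $(5,5,8)$ does not. The mapping $G$ itself is not pseudomonotone. Moreover, no $G^{(\alpha)}$ is monotone, as the direction $(1,-1,0)$ shows.

**Remark 2.** Verification on the open set suffices for solvability on its closure. Let $\overline K$ be weakly compact, $G$ continuous on $\overline K$, and $G^{(\alpha)}$ pseudomonotone on $K$. By [13, Theorem 1 and Lemma 3], applied to products of polytopes in $K$, the weakly closed sets
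$$\{x\in\overline K\mid\langle G^{(\alpha)}(y),y-x\rangle\ge0\},\quad y\in K,$$
have the finite intersection property. By continuity, a common point solves the dual VI for $G^{(\alpha)}$ on $\overline K$. Hence it solves (1) on $\overline K$; see [13, Lemmas 1 and 2].

## 5. Applications to affine problems

Let $X=\mathbb R^n$, with the coordinates divided into $m$ blocks, and let $G(x)=Ax+b$. Put $q_\lambda(w)=w^TA\Lambda w$, which is linear in $\lambda$. By Theorem 3, for $\lambda\in\mathbb R^m_>$,
$$\lambda\in R(G,K)\iff q_\lambda(w)\ge0\text{ whenever }h_w\text{ has a zero in }K.\tag{6}$$

**Theorem 4.** *Let the product $K$ be the interior of $\operatorname{conv}\{v^i\}+\operatorname{cone}\{d^j\}$, where both families are finite. Let $F$ consist of the vectors $G(v^i)$ and $Ad^j$. Fix $x^0\in K$ and put $f=G(x^0)$. If $f\ne0$, then $\lambda\in\mathbb R^m_>$ belongs to $R(G,K)$ if and only if, for each $g\in F$ that is not a nonnegative multiple of $f$, there is $t_g\ge0$ with*
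$$A\Lambda+\Lambda A^T+t_g(fg^T+gf^T)\succeq0.\tag{7}$$
*If $f=0$, the condition is $A\Lambda+\Lambda A^T\succeq0$.*

**Proof.** The case $f=0$ is immediate from (6), so let $f\ne0$.

Let $\lambda\in R(G,K)$, and let $g$ be as stated. The form $k_g(w)=\langle f,w\rangle\langle g,w\rangle$ takes negative values, and $\{k_g\le0\}$ is the closure of $\{k_g<0\}$. If $k_g(w)<0$, then $h_w$ takes both signs on $K$, so $q_\lambda(w)\ge0$. Thus $q_\lambda\ge0$ on $\{k_g\le0\}$. Under these conditions, the S-lemma [17] gives $t_g\ge0$ with $q_\lambda+t_gk_g\ge0$ everywhere, which is (7).

Conversely, suppose that $q_\lambda(w)<0$ and $h_w$ has a zero in $K$. Then $A^Tw\ne0$, so $h_w$ takes both signs on $K$. After a small perturbation of $w$, we also have $\langle f,w\rangle\ne0$. Hence $k_g(w)<0$ for some $g\in F$, and (7) fails for this $g$. □

For the linear complementarity problem, $K$ is the open orthant and $F$ consists of $b$ and the columns of $A$. All weights are then described by at most $n+1$ linear matrix inequalities.

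We now turn to box constraints, where $F$ is exponentially large. Put $B_r=(-r,r)^n$, and call $w$ *$r$-active* if
$$|\langle b,w\rangle|<r\|A^Tw\|_1.$$
Since $q_\lambda(w)=0$ when $A^Tw=0$, relation (6) becomes
$$\lambda\in R(G,B_r)\iff q_\lambda(w)\ge0\text{ for every }r\text{-active }w.\tag{8}$$

**Definition 5.** Fix $C\ge1$. The input of the problem $\mathrm{REC}(C)$ consists of the blocks and of rational $A$, $b$ and $\delta\in(0,1)$, written in binary. One must distinguish between the following cases:

(Y) $R(G,B_C)\cap(0,1]^m$ contains a cube of side $\delta$;

(N) $G$ is not relatively pseudomonotone on $B_1$.

The tolerance $\delta$ may be exponentially small. It is there because, already for $b=0$, the question without a tolerance is an exact semidefinite feasibility problem.

**Theorem 5.** (i) *For each fixed $C>\sqrt{\pi/2}$, there is a randomized polynomial time algorithm which, with probability at least $2/3$, either finds $\lambda\in R(G,B_1)$ or correctly reports that (Y) fails. In particular, it solves $\mathrm{REC}(C)$.*

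(ii) *For each fixed $C$ with $1\le C<\sqrt{\pi/2}$, the problem $\mathrm{REC}(C)$ is coNP-hard, even for one-dimensional blocks and symmetric $A$.*

Part (i) rests on the following lemma. For $c=0$ it is Nesterov's $\pi/2$ theorem [16]. To keep the same constant for $c\ne0$, we combine a biased Gaussian rounding with the conditioning technique of [5,18].

**Lemma 4.** *Fix $\gamma'\in(0,\gamma)$. For rational $c\in\mathbb R^n$ and $Q\succeq0$, let*
$$\psi(x)=\langle c,x\rangle+\sqrt{x^TQx},\qquad V=\max_{x\in[-1,1]^n}\psi(x).$$
*A randomized polynomial time algorithm finds a rational $\xi\in[-1,1]^n$ with $\psi(\xi)\ge\gamma'V$, with probability bounded below by a positive constant depending only on $\gamma'$.*

**Proof.** We have $V\ge\max\{\|c\|_1,\sqrt{\operatorname{tr}Q}\}$, and we may suppose that $V>0$. Fix an integer $k$ with
$$\gamma(1-1/k)-10k^{-1/4}>\gamma'.\tag{9}$$
The proof has four steps.

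(i) *Relaxation.* Consider the linear functionals $L$ on polynomial functions of degree at most $2k+2$ on $\{-1,1\}^n$ such that $L(1)=1$ and $L(f^2)\ge0$ whenever $\deg f\le k+1$.

For a set $I$ of at most $k$ coordinates and $\sigma\in\{-1,1\}^I$, let $\chi_\sigma$ be the indicator of $x_I=\sigma$. The numbers $\pi_\sigma=L(\chi_\sigma)$ form a probability distribution. When $\pi_\sigma>0$, put
$$a^\sigma_i=\frac{L(\chi_\sigma x_i)}{\pi_\sigma},\qquad
\Gamma^\sigma_{ij}=\frac{L(\chi_\sigma x_ix_j)}{\pi_\sigma}-a^\sigma_ia^\sigma_j,\qquad
T_\sigma=\Big(\frac{L(\chi_\sigma x^TQx)}{\pi_\sigma}\Big)^{1/2}.$$
Then $\Gamma^\sigma\succeq0$ and $(a_i^\sigma)^2+\Gamma^\sigma_{ii}=1$. When $\pi_\sigma=0$, the numerators vanish by the Cauchy–Schwarz inequality, and we omit $\sigma$.

The function
$$\Psi(L)=\min_{|I|\le k}\ \sum_\sigma\pi_\sigma\big(\langle c,a^\sigma\rangle+T_\sigma\big)$$
is concave, because $\pi_\sigma T_\sigma$ is the geometric mean of two nonnegative linear functions of $L$. It equals $V$ when $L$ is evaluation at an optimal vertex. The moment vectors of the functionals $L$ form a bounded set defined by one matrix inequality of polynomial size. This set contains a ball of inverse polynomial radius about the moments of the uniform distribution. Hence the ellipsoid method [12] finds $L$ with $\Psi(L)\ge(1-1/k)V$ in polynomial time.

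(ii) *Conditioning.* Let $\omega_i=|c_i|/\|c\|_1$, or $\omega_i=1/n$ if $c=0$. Put
$$\Delta_\sigma=\sum_{i,j}\omega_i\omega_j(\Gamma^\sigma_{ij})^2,\qquad
\Phi(I)=\sum_\sigma\pi_\sigma\sum_i\omega_i(a^\sigma_i)^2\in[0,1].$$
If $|a_j^\sigma|<1$, further conditioning on $x_j=\pm1$ has probability $(1\pm a_j^\sigma)/2$ and changes $a_i^\sigma$ by $\pm\Gamma^\sigma_{ij}/(1\pm a_j^\sigma)$. This increases the mean of $(a_i^\sigma)^2$ by at least $(\Gamma_{ij}^\sigma)^2$. If $|a_j^\sigma|=1$, then $\Gamma_{ij}^\sigma=0$. Thus, for $|I|<k$,
$$\sum_j\omega_j\Phi(I\cup\{j\})\ge\Phi(I)+\sum_\sigma\pi_\sigma\Delta_\sigma.$$
Starting from $I=\emptyset$ and adding the best $j$ each time, we reach a set with $|I|<k$ and
$$\sum_\sigma\pi_\sigma\Delta_\sigma\le1/k.\tag{10}$$
For this $I$, draw $\sigma$ with probability $\pi_\sigma$. We write $a=a^\sigma$, $\Gamma=\Gamma^\sigma$ and $z_i=\sqrt{\Gamma_{ii}}$.

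(iii) *Rounding.* Let $g$ be a standard normal variable, so that $\mathbb E|g|=\gamma$. We construct functions $f_i:\mathbb R\to[-1,1]$ with
$$\mathbb Ef_i(g)=\gamma a_i,\qquad\mathbb E\,gf_i(g)=\gamma z_i,\qquad\operatorname{Var}f_i(g)\le25z_i^2.\tag{11}$$

If $z_i<1/5$, take $f_i(g)=\gamma a_i+z_i\operatorname{sign}g$. Its values lie in $[-1,1]$ because $\gamma<4/5$.

If $z_i\ge1/5$, the variance bound is automatic. As $\tau$ runs over $\mathbb R$, the point
$$\big(\mathbb E\operatorname{sign}(g+\tau),\ \mathbb E\,g\operatorname{sign}(g+\tau)\big)$$
moves continuously from $(-1,0)$ to $(1,0)$ through the upper half-plane. Choose $\tau$ so that it equals $\rho(a_i,z_i)$ with $\rho>0$. Then
$$\rho\sqrt{1+\tau^2}\ge\rho(\tau a_i+z_i)=\mathbb E|g+\tau|\ge\gamma\sqrt{1+\tau^2}.$$
To see the last inequality, note that $s\mapsto\mathbb E|g+\sqrt s|$ is concave, since its derivative $\mathbb P(|g|\le\sqrt s)/(2\sqrt s)$ decreases. Jensen's inequality then gives $\mathbb E|g+\tau|\ge\mathbb E|g+\tau g'|$ for an independent standard normal $g'$. Hence $\rho\ge\gamma$, and $f_i(g)=(\gamma/\rho)\operatorname{sign}(g+\tau)$ is as required.

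Draw a centered Gaussian vector $\zeta$ with covariance $\Gamma$. Set $\xi_i=f_i(\zeta_i/z_i)$, with $\xi_i=\gamma a_i$ if $z_i=0$. By (11), and since $\mathbb E(\zeta_j\mid\zeta_i)$ is linear in $\zeta_i$, the vector $\xi-\gamma(a+\zeta)$ has mean zero and is uncorrelated with $\zeta$. Therefore
$$\mathbb E\langle c,\xi\rangle=\gamma\langle c,a\rangle,\qquad\mathbb E\,\xi^TQ\xi\ge\gamma^2T_\sigma^2.\tag{12}$$
Expansion in Hermite polynomials shows that the absolute correlation between functions of two jointly normal variables is at most that between the variables themselves. So (11) gives $|\operatorname{Cov}(\xi_i,\xi_j)|\le25|\Gamma_{ij}|$, and
$$\operatorname{Var}\langle c,\xi\rangle\le25V^2\Delta_\sigma^{1/2}.\tag{13}$$

(iv) *Probability of success.* Let $Z$ be the indicator of the event $\psi(\xi)\ge\gamma'V$, and let $\theta_\sigma$ be the probability of this event given $\sigma$. Put
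$$D=\gamma\langle c,a\rangle-\gamma'V,\qquad Y=|\langle c,\xi-\gamma a\rangle|+VZ.$$
Since $\psi(\xi)\le\gamma'V+VZ$, we have $\sqrt{\xi^TQ\xi}+D\le Y$.

If $D\le0$, the triangle inequality and (12) give $\gamma T_\sigma+D\le(\mathbb EY^2)^{1/2}$. If $D>0$, each of $\gamma T_\sigma$ and $D$ is at most $(\mathbb EY^2)^{1/2}$. In both cases, (13) yields
$$\gamma\big(\langle c,a\rangle+T_\sigma\big)-\gamma'V\le10V\Delta_\sigma^{1/4}+2V\sqrt{\theta_\sigma}.$$
Averaging over $\sigma$ and using Step (i), (10) and Jensen's inequality, we obtain
$$\gamma(1-1/k)-\gamma'-10k^{-1/4}\le2\Big(\sum_\sigma\pi_\sigma\theta_\sigma\Big)^{1/2}.$$
The left-hand side is a positive constant by (9).

Finally, each $\xi_i$ is a step function of a standard normal variable, and $\psi$ is $V$-Lipschitz in the maximum norm. Running the argument with a slightly larger $\gamma'$ therefore allows all computations to be made with polynomially many digits. □

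**Proof of Theorem 5(i).** By decreasing $C$, we may suppose that it is rational. Fix $\gamma'$ with $1/C<\gamma'<\gamma$. A *cut* for $\lambda$ is a rational $C$-active vector $w$ with $q_\lambda(w)<0$. Whether a vector is a cut can be checked exactly. We first show how to find a cut, with high probability, for any positive rational $\lambda\notin R(G,B_1)$.

If $q_\lambda$ takes a negative value on $b^\perp$, rational diagonalization gives a cut. Otherwise, by (8), the hyperplane $H=\{w\mid\langle b,w\rangle=1\}$ contains a point with $q_\lambda(w)<0$ and $\|A^Tw\|_1>1$. Also, $q_\lambda$ is convex on $H$. Completing squares, we obtain rational coordinates $w=w^0+\sum_ju_jw^j$ on $H$ in which
$$q_\lambda(w)=\sum_j(d_ju_j^2+l_ju_j)-\rho,\qquad d_j\ge0,\quad d_jl_j=0.$$
There are three cases.

*Case 1: some $l_j\ne0$.* Take any $w\in H$ with $\|A^Tw\|_1>1$; either $w^0$ or a distant point on a coordinate line will do. Move from it in the direction $-l_jw^j$. Then $q_\lambda\to-\infty$, while $\|A^Tw\|_1$ is constant or tends to infinity. This gives a cut.

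*Case 2: all $l_j=0$, and some $j$ has $d_j=0$ and $A^Tw^j\ne0$.* Here $\rho>0$, so $w^0+uw^j$ is a cut for large $u$.

*Case 3: neither of the above.* Again $\rho>0$, and the coordinates with $d_j=0$ may be discarded. Put
$$c=A^Tw^0,\qquad Q=\rho\sum_jd_j^{-1}(A^Tw^j)(A^Tw^j)^T.$$
The supremum of $\langle\xi,A^Tw\rangle$ over the ellipsoid $\sum_jd_ju_j^2<\rho$ is $\psi(\xi)$. Hence the supremum of $\|A^Tw\|_1$ is $V$, and $V>1$. With constant probability, Lemma 4 gives $\xi$ with $\psi(\xi)>\gamma'$. A rational point of the ellipsoid close to the maximizer for this $\xi$ has $\|A^Tw\|_1>1/C$, so it is a cut.

In all cases the numbers involved have polynomial length. Repetition makes the failure probability exponentially small.

Now apply the ellipsoid method [12] in the space of $\lambda$, starting from a ball containing $[0,1]^m$. A center outside $(0,1]^m$ is cut off by a coordinate inequality. At any other center $\lambda$, run the procedure above for its polynomial time bound. If it finds no cut, return $\lambda$. If it finds a cut $w$, retain the half-space $\{\mu\mid q_\mu(w)\ge0\}$. By (8), this half-space contains $R(G,B_C)$, and it excludes $\lambda$.

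After a number of steps polynomial in $m$ and $\log(1/\delta)$, the volume falls below $\delta^m$, and we correctly report that (Y) fails. A returned vector can lie outside $R(G,B_1)$ only if one of the polynomially many calls has failed. □

For part (ii), let $|w|_1=n^{-1}\|w\|_1$ and $|w|_2=n^{-1/2}\|w\|_2$. We use the theorem of Briët, Regev and Saket [8] in the form given in [6]. For each fixed $\tau>0$, a 3-CNF formula can be transformed in polynomial time into a rational symmetric matrix $P$ with the following properties:

- if the formula is satisfiable, then $Pf=f$ for some $f\in\{-1,1\}^n$;
- otherwise, $|Pw|_1\le(\gamma+\tau)|w|_2$ for all $w$.

**Proof of Theorem 5(ii).** Choose a rational $\tau\in(0,1/2)$ with $C(\gamma+3\tau)\le1-2\tau$. Replacing $P$ by $\frac12\begin{pmatrix}P&-P\\-P&P\end{pmatrix}$ preserves both properties, so we may suppose that $Pe=0$. Take one-dimensional blocks and
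$$A=\frac1\tau P^2-\frac\tau n\,ee^T+\tau^2I_n,\qquad b=(1-2\tau)e,\qquad
\delta=\frac{\tau^2}{2+2\sum_{i,j}|A_{ij}|}.$$
With $t=\langle e,w\rangle/n$, a vector $w$ is $r$-active exactly when $(1-2\tau)|t|<r|Aw|_1$.

Suppose that the formula is satisfiable. Then $\langle e,f\rangle=\langle Pe,f\rangle=0$. The vectors $w^\pm=e\pm\tau(1-\tau)f$ have $t=1$ and
$$Aw^\pm=(1-\tau)\big(-\tau e\pm(1+\tau^3)f\big).$$
Thus $|Aw^\pm|_1\ge|\langle f,Aw^\pm\rangle|/n>1-2\tau$, and both vectors are $1$-active. For every $i$,
$$w_i^+(Aw^+)_i+w_i^-(Aw^-)_i=2\tau(1-\tau)\big((1-\tau)(1+\tau^3)-1\big)<0.$$
Hence $q_\lambda(w^+)+q_\lambda(w^-)<0$ for all $\lambda\in\mathbb R^n_>$. By (8) and Lemma 1, (N) holds.

Suppose that the formula is not satisfiable. We claim that every $C$-active $w$ satisfies
$$w^TAw\ge\tfrac12\tau^2\|w\|_2^2.\tag{14}$$
If (14) fails, then
$$\tau^{-1}|Pw|_2^2+\tfrac12\tau^2|w|_2^2<\tau t^2.$$
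Consequently, $|Pw|_2\le\tau|t|$ and $\tau^2|w|_2\le\sqrt2\,\tau^{3/2}|t|\le\tau|t|$. It follows that
$$|Aw|_1\le\tau^{-1}(\gamma+\tau)|Pw|_2+\tau|t|+\tau^2|w|_2\le(\gamma+3\tau)|t|.$$
By the choice of $\tau$, the vector $w$ is not $C$-active. This proves the claim.

For $\lambda\in[1-\delta,1]^n$, we have
$$|q_\lambda(w)-w^TAw|\le\delta\|A\|\,\|w\|_2^2\le\tfrac12\tau^2\|w\|_2^2.$$
By (8) and (14), this whole cube lies in $R(G,B_C)$. Thus (Y) holds. □

**Corollary 2.** *It is coNP-hard to decide whether the gradient of a rational quadratic function is relatively pseudomonotone on $[-1,1]^n$, with one-dimensional blocks. The same is true for pseudomonotonicity.*

**Proof.** Use the preceding reduction with $1<C<\sqrt{\pi/2}$. We have $B_1\subset[-1,1]^n\subset B_C$, and $e\in R(G,B_C)$ in the unsatisfiable case. □

For comparison, monotonicity of the gradient of a quadratic function is easy to test. Its hardness on a box begins with cubic functions [1].

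## 6. Conclusions

Relative pseudomonotonicity over a product of convex sets is a convex condition once it is written in reciprocal weights. For continuous mappings on open products, this leads to an exact rule, and to the least possible spread of the weights, in terms of $m$ local tests at a time. For affine mappings, the rule reduces to linear matrix inequalities on the open orthant. On cubes, with a tolerance for the weights, it has the sharp approximation threshold $\sqrt{\pi/2}$.

The polynomial algorithm is randomized and covers only affine mappings. It would be useful to derandomize it and to find nonlinear classes for which a violated test vector can be computed efficiently.
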